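# Justifying the Unnormalized Dempster's Rule without Pointwise Combination of Weights: a Classification from Four Requirements and its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pichon and Denœux proved that the unnormalized Dempster's rule (the TBM conjunctive rule) is the least committed rule having the vacuous belief function as neutral element, provided that rules act pointwise on conjunctive weights. This article determines what can be retained without that proviso. We consider nondogmatic belief functions on a finite frame with at least three elements, and rules that are associative, monotonic for the weight ordering, and have the vacuous belief function as neutral element. Such a rule is called moderate if a source that finds a hypothesis almost fully plausible can barely lower its plausibility. We find all the moderate rules. They form an infinite family indexed by certain strict t-norms, and the TBM conjunctive rule is the least committed of them. It follows that no other rule of the class, moderate or not, keeps every singleton at least as plausible as the TBM conjunctive rule does, and that no other arises from joint mass functions. Examples show that least commitment fails if any of the four requirements is dropped, or if the frame has two elements.

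**Keywords:** Transferable Belief Model, Dempster's rule, Canonical decomposition, Least commitment, Contour function, Associativity.

## 1 Introduction

In the Transferable Belief Model (TBM) [15], reliable pieces of evidence are pooled by the unnormalized version of Dempster's rule [12], called the TBM conjunctive rule. This rule has been derived in several ways. Dubois and Prade [7] assume that the mass given to a pair of focal sets is a function of their two masses. Other derivations add to algebraic requirements a link between combination and another operation, such as conditioning or specialization [8, 13], or reason on underlying probability spaces [16].

Pichon and Denœux [11] took a different route. A nondogmatic belief function is described by the weights of its canonical decomposition [14], and a rule is called *$w$-based* when it applies one binary operator to the two weights of each set. They showed that the TBM conjunctive rule is the least committed $w$-based rule with the vacuous belief function as neutral element. They also placed it in an infinite family of such rules, the conjunctive u-rules, which are all associative and monotonic for the weight ordering of Denœux [4].

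As these authors acknowledge, the $w$-based assumption is the less easily interpreted part of their argument. It is also strong, since it reduces a rule to a single function of two real variables. One may therefore ask whether an associative, monotonic rule with the same neutral element can be less committed than the TBM conjunctive rule, once each output weight may depend on all the input weights.

We prove that this is impossible for nondogmatic belief functions on any finite frame with at least three elements, even if commitment is measured only by the plausibilities of singletons. This lower bound on commitment follows from a classification. Add a fourth requirement, called moderation, which is met by any rule that intersects focal sets, whatever dependence it assumes between the sources. The rules satisfying the four requirements are then exactly the members of an explicit infinite family. The TBM conjunctive rule is the least committed member of this family, and the only $w$-based one. Commutativity and continuity come out as consequences.

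We also show where the improvement stops. None of the four requirements can be omitted. In particular, without moderation there is no least committed rule at all. On a frame with two elements, a strictly less committed rule meets all four requirements.

Section 2 fixes notation. Section 3 states the classification and derives its consequences. Section 4 gives the counterexamples, and Section 5 concludes. The classification is proved in Appendix A.

## 2 Fundamental Concepts

### 2.1 Basic Definitions and Notations

Let $\Omega$ be a frame with $n\ge 2$ elements. The symbol $\subset$ denotes strict inclusion, $\vee$ and $\wedge$ denote maximum and minimum, and $\bar\omega=\Omega\setminus\{\omega\}$.

A *basic belief assignment* (BBA) is a nonnegative function $m$ on $2^\Omega$ with sum one. Its *focal sets* are the sets of positive mass, and it is *nondogmatic* if $m(\Omega)>0$. We write $m_A$ for the BBA whose only focal set is $A$, so that $m_\Omega$ is the *vacuous* BBA. The *commonality* function $q$ and the masses determine each other:

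$$q(C)=\sum_{A\supseteq C}m(A),\qquad m(A)=\sum_{C\supseteq A}(-1)^{|C\setminus A|}q(C).\tag{1}$$

The *plausibility* of $C$ is $pl(C)=\sum_{A\cap C\ne\emptyset}m(A)$. The *contour function* is $\pi(\omega)=pl(\{\omega\})=q(\{\omega\})$.

The TBM conjunctive rule $\odot$ is defined by

$$(m_1\odot m_2)(A)=\sum_{B\cap C=A}m_1(B)m_2(C).$$

It multiplies commonalities, hence also contour functions. Dempster's rule $\oplus$ is $\odot$ followed by removal of the mass of $\emptyset$ and rescaling.

### 2.2 Canonical Decomposition

Every nondogmatic BBA has a unique *conjunctive weight function* $w$, a positive function on $\mathcal P=2^\Omega\setminus\{\Omega\}$ [14, 4]. We work with $u=-\ln w$, a signed version of Shafer's weights of evidence [12]. It is related to $q$ by

$$-\ln q(C)=\sum_{A\not\supseteq C}u(A),\qquad u(A)=\sum_{C\supseteq A}(-1)^{|C\setminus A|}\ln q(C).\tag{2}$$

These formulas define a bijection between $\mathbb R^{\mathcal P}$ and the positive functions $q$ with $q(\emptyset)=1$. Let $\mathcal W$ be the set of vectors $u$ for which the masses in (1) are nonnegative. We identify nondogmatic BBAs with elements of $\mathcal W$.

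Under this identification, $m_\Omega$ is $0$ and $\odot$ is addition. Let $e_A$ be the unit vector at $A$. For $t\ge0$, the vector $te_A$ is the simple BBA with mass $1-\exp(-t)$ on $A$ and the remainder on $\Omega$. Inequalities between vectors are coordinatewise.

**Lemma 1** ([4]). *If $u\in\mathcal W$ and $u'\ge u$, then $u'\in\mathcal W$.*

The contour function corresponds to the linear forms

$$c_\omega(u)=\sum_{A\subseteq\bar\omega}u(A)=-\ln\pi(\omega),$$

which are nonnegative on $\mathcal W$.

### 2.3 Informational Comparison of Belief Functions

We write $m_1\sqsubseteq_x m_2$, and say that $m_1$ is $x$-more committed than $m_2$, in the following cases [6, 4]:

- $x=w$: $w_1\le w_2$, that is, $u_1\ge u_2$;
- $x=s$: $m_1$ results from sharing each mass $m_2(A)$ among the subsets of $A$;
- $x=q$, $pl$ or $\pi$: $q_1\le q_2$, $pl_1\le pl_2$ or $\pi_1\le\pi_2$, respectively.

The relation $\sqsubseteq_w$ implies $\sqsubseteq_s$, which implies both $\sqsubseteq_q$ and $\sqsubseteq_{pl}$. Each of these implies the preorder $\sqsubseteq_\pi$. A rule is $x$-more committed than another if this relation holds between their results for all inputs.

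## 3 Singularity of the TBM Conjunctive Rule beyond $w$-Based Rules

Unless stated otherwise, a *rule* is any mapping $\star:\mathcal W\times\mathcal W\to\mathcal W$ on the fixed frame $\Omega$. Let $\pi_{1\star2}$ be the contour function of $m_1\star m_2$. We consider four requirements.

- **(R1) Associativity.** $(m_1\star m_2)\star m_3=m_1\star(m_2\star m_3)$.
- **(R2) Neutrality.** $m\star m_\Omega=m_\Omega\star m=m$.
- **(R3) Monotonicity.** If $m_1\sqsubseteq_w m_1'$ and $m_2\sqsubseteq_w m_2'$, then $m_1\star m_2\sqsubseteq_w m_1'\star m_2'$.
- **(R4) Moderation.** For every $\eta>0$ there is $\delta>0$ such that, for all $m_1$, $m_2$ and $\omega$,
$$\pi_1(\omega)\vee\pi_2(\omega)\ge1-\delta\ \Longrightarrow\ \pi_{1\star2}(\omega)\ge\big(\pi_1(\omega)\wedge\pi_2(\omega)\big)-\eta.$$

All conjunctive u-rules satisfy (R1)–(R3) [11, Proposition 5]. Requirement (R4) says that a source with almost no objection to $\omega$ cannot make $\omega$ much less plausible than the other source finds it. It holds with $\delta=\eta$ whenever the rule obeys the Fréchet bound

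$$\pi_{1\star2}\ge\pi_1+\pi_2-1.\tag{3}$$

### 3.1 An Infinite Family of Combination Rules

For an increasing bijection $\psi$ of $[0,+\infty)$, let

$$\gamma_\psi(s,t)=\psi^{-1}\big(\psi(s)+\psi(t)\big)-s-t.$$

This function is symmetric and vanishes when $s=0$ or $t=0$.

**Lemma 2.** *The function $\gamma_\psi$ is nondecreasing in each argument if and only if $\psi$ is concave.*

*Proof.* The first condition says that $\psi^{-1}(a+b)-\psi^{-1}(a)$ is nondecreasing in $a$ for each $b\ge0$. As $\psi^{-1}$ is continuous, this is equivalent to its convexity. □

**Definition 1** (Contour-based rule). *For each $\omega\in\Omega$, let $\psi_\omega$ be a concave increasing bijection of $[0,+\infty)$. The associated contour-based rule, or c-rule, is*

$$u\star v=u+v+\sum_{\omega\in\Omega}\gamma_{\psi_\omega}\big(c_\omega(u),c_\omega(v)\big)\,e_{\bar\omega}.\tag{4}$$

Let $T_\omega$ be the strict t-norm with additive generator $x\mapsto\psi_\omega(-\ln x)$ [9]. In terms of commonalities, (4) reads

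$$q_{1\star2}(C)=q_1(C)\,q_2(C)\prod_{\omega\in C}\frac{T_\omega\big(\pi_1(\omega),\pi_2(\omega)\big)}{\pi_1(\omega)\,\pi_2(\omega)}.$$

A c-rule thus applies $\odot$, and then adds evidence against each $\omega$ until its plausibility equals $T_\omega(\pi_1(\omega),\pi_2(\omega))$. Linear functions $\psi_\omega$ give $\odot$ itself.

**Example 1.** For $h\ge1$, the function $\psi(s)=\ln\big(1+h(\exp(s)-1)\big)$ is concave and yields a Hamacher t-norm. The corresponding c-rule is

$$q_{1\star2}(C)=\frac{q_1(C)\,q_2(C)}{\prod_{\omega\in C}\big[1+(h-1)(1-\pi_1(\omega))(1-\pi_2(\omega))\big]}.$$

**Proposition 1.** *Every c-rule takes its values in $\mathcal W$, is commutative, and satisfies (R1)–(R4).*

*Proof.* By Lemma 2, the coefficients $\gamma_{\psi_\omega}$ are nonnegative and nondecreasing. Hence $u\star v\in\mathcal W$ by Lemma 1, and (R3) holds.

A vector is determined by its values on the sets with at most $n-2$ elements, together with the numbers $c_\omega$. The rule adds the former, and it adds the numbers $\psi_\omega(c_\omega)$. This gives commutativity, (R1) and (R2). Finally, each $T_\omega$ is uniformly continuous on $[0,1]^2$ and has neutral element $1$, which gives (R4). □

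Our main result is the converse.

**Theorem 1.** *Let $n\ge3$. Every rule on nondogmatic BBAs that satisfies (R1)–(R4) is a c-rule.*

*Proof.* See Appendix A. □

### 3.2 Justification of the TBM Conjunctive Rule

**Corollary 1.** *Let $n\ge3$ and $x\in\{w,s,q,pl,\pi\}$. Among the rules satisfying (R1)–(R4), the TBM conjunctive rule is the $x$-least committed.*

*Proof.* By Theorem 1 and (4), such a rule satisfies $u\star v\ge u+v$. □

The next statement does not assume moderation, and it uses the weakest of the five orderings.

**Corollary 2.** *Let $n\ge3$ and let $\star$ satisfy (R1)–(R3). If $\pi_{1\star2}\ge\pi_1\pi_2$ for all inputs, then $\star=\odot$. In particular, no other rule satisfying (R1)–(R3) is $x$-less committed than $\odot$, for any $x\in\{w,s,q,pl,\pi\}$.*

*Proof.* The hypothesis implies (3), so $\star$ is a c-rule. It also gives $\gamma_{\psi_\omega}\le0$, since $c_\omega(te_\emptyset)=t$ takes every nonnegative value. Hence each $\gamma_{\psi_\omega}$ vanishes. □

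Dependent sources are often combined through a joint mass function [2, 5]. Say that $\star$ *arises from joint mass functions* if, for all $m_1$ and $m_2$, there is a nonnegative function $J$ on $2^\Omega\times2^\Omega$ with marginals $m_1$ and $m_2$ such that

$$(m_1\star m_2)(A)=\sum_{B\cap C=A}J(B,C).$$

The choice of $J$ may depend on the inputs in any way.

**Corollary 3.** *Let $n\ge3$. The TBM conjunctive rule is the only rule that arises from joint mass functions and satisfies (R1) and (R3).*

*Proof.* A rule arising from joint mass functions satisfies (R2) and (3), so Theorem 1 applies. The focal sets of $se_\emptyset\star te_\emptyset$ can only be $\emptyset$ and $\Omega$, so this vector is a multiple of $e_\emptyset$. Its coordinate at $\bar\omega$, which is $\gamma_{\psi_\omega}(s,t)$, is therefore zero. □

### 3.3 The Disjunctive Case

The TBM disjunctive rule $\uplus$ is defined like $\odot$, with unions in place of intersections. Negation, given by $\overline m(A)=m(\Omega\setminus A)$, exchanges the two rules [6]. It maps *subnormal* BBAs, those with $m(\emptyset)>0$, onto nondogmatic ones, and it changes $\pi$ into $1-\pi$. The disjunctive weight ordering of [4] can be expressed as: $m_1\sqsubseteq_v m_2$ if and only if $\overline m_2\sqsubseteq_w\overline m_1$.

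**Corollary 4.** *Let $n\ge3$. Let $\star$ be an associative, $\sqsubseteq_v$-monotonic operation on subnormal BBAs, with neutral element $m_\emptyset$.*

1. *If $\star$ satisfies (R4) with $1-\pi$ in place of $\pi$, then $m_1\uplus m_2\sqsubseteq_v m_1\star m_2$ for all inputs.*
2. *If $m_1\star m_2\sqsubseteq_\pi m_1\uplus m_2$ for all inputs, then $\star=\uplus$.*

*Proof.* The rule $(m_1,m_2)\mapsto\overline{\overline m_1\star\overline m_2}$ on nondogmatic BBAs satisfies (R1)–(R3). Apply Corollaries 1 and 2 to it. □

### 3.4 Discussion

The closest earlier results are Corollary 1 and Proposition 6 of [11], and the characterization in [10] of $\odot$ among u-rules by an axiom of valuation algebras. All of them concern $w$-based rules. Here the pointwise behavior of the rule is derived: on sets with at most $n-2$ elements, the four requirements force the weights to be multiplied.

Our results complement Corollary 1 of [11] and do not contain it, since that corollary needs neither associativity nor monotonicity. The two families of rules meet only in $\odot$. Indeed, a $w$-based rule satisfying (R2) sends $(se_\emptyset,te_\emptyset)$ to a multiple of $e_\emptyset$, so the argument of Corollary 3 applies. For $n\ge3$, it follows that $\odot$ is the only moderate u-rule.

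Conditions on contour functions have been used before. Destercke and Dubois [5] study conjunctive combinations whose contour function should be the minimum of the two inputs. Zhou et al. [17] construct rules by applying t-norms to another, possibilistic, representation of belief functions. We know of no earlier classification of rules that are monotonic for $\sqsubseteq_w$ without being assumed $w$-based.

## 4 Limits of the Justification

We first record that

$$u\in\mathcal W\ \text{ and }\ u\le te_\emptyset\quad\Longrightarrow\quad u=se_\emptyset\ \text{ for some } s\in[0,t].\tag{5}$$

Indeed, (2) gives $\sum_{A\ni\omega}u(A)=\ln\big(q(\{\omega\})/q(\Omega)\big)\ge0$ for each $\omega$. Hence $u$ vanishes on nonempty sets, and $u(\emptyset)=c_\omega(u)\ge0$.

**Proposition 2.** *For each of (R1)–(R4), there is a commutative rule that satisfies the other three and has $\pi_{1\star2}(\omega)>\pi_1(\omega)\pi_2(\omega)$ for some inputs and some $\omega$. When the omitted requirement is (R1), (R2) or (R3), the rule also satisfies $\pi_{1\star2}\ge\pi_1\pi_2$ for all inputs.*

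*Proof.* In the first three cases, (R4) follows from $\pi_{1\star2}\ge\pi_1\pi_2$.

*Without (R1).* Put $se_\emptyset\star te_\emptyset=(s\vee t)e_\emptyset$, and $u\star v=u+v$ for all other pairs. This rule satisfies (R2). It never exceeds $u+v$, and it lowers every $c_\omega$ when $s,t>0$. By (5), any pair below a modified pair is also modified, so (R3) holds.

*Without (R2).* Take the constant rule $m_1\star m_2=m_\Omega$.

*Without (R3).* Put

$$m_1\star m_2=\theta\,(m_1\oplus m_2)+(1-\theta)\,m_\emptyset,\qquad\theta=\big(1-m_1(\emptyset)\big)\big(1-m_2(\emptyset)\big).$$

This rule combines the normalized BBAs by $\oplus$ and multiplies the numbers $1-m(\emptyset)$, so (R1) and (R2) hold. Its contour function is $\theta\pi_1\pi_2/\big(1-(m_1\odot m_2)(\emptyset)\big)$. This is at least $\pi_1\pi_2$, and strictly more when the inputs have disjoint nonempty focal sets.

*Without (R4).* Make $m_\Omega$ neutral for the cautious rule of [4]: put $u\star v=u\vee v$ if $u$ and $v$ are both nonzero, and $u\star v=u+v$ otherwise. By Lemma 1 and (5) with $t=0$, any vector above a nonzero element of $\mathcal W$ is a nonzero element of $\mathcal W$. Requirements (R1)–(R3) follow. Moreover $e_\emptyset\star e_\emptyset=e_\emptyset$, which gives the strict inequality. □

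Thus no requirement can be removed from Corollary 1 or Corollary 2. Nor can the bound $\pi_1\pi_2$ in Corollary 2 be multiplied by a constant smaller than one, because Example 1 satisfies $\pi_{1\star2}\ge\pi_1\pi_2/h$. The next result shows that Corollary 2 cannot be strengthened to least commitment.

**Corollary 5.** *Let $n\ge3$ and $x\in\{w,s,q,pl,\pi\}$. The class of rules satisfying (R1)–(R3) has no $x$-least committed member.*

*Proof.* By Corollary 2, such a member would be $\odot$. But the last rule of Proposition 2 is not $\pi$-more committed than $\odot$. □

**Proposition 3.** *For $n=2$, there is a commutative $w$-based rule that satisfies (R1)–(R4), differs from $\odot$, and is $w$-less committed than $\odot$.*

*Proof.* On $\mathbb R$, let $s\diamond t=s\wedge t$ if $st<0$, and $s\diamond t=s+t$ otherwise. This operation is commutative and nondecreasing, has neutral element $0$, and satisfies $s\diamond t\le s+t$. It is associative, since it returns the sum of the negative arguments if there are any, and the sum of all arguments otherwise.

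Apply $\diamond$ coordinatewise on $\Omega=\{a,b\}$. By (2), the coordinates at $\{a\}$ and $\{b\}$ are nonnegative, so they are added. Consequently $u\star v$ equals $u+v$, or lies above $u$, or lies above $v$. In each case it belongs to $\mathcal W$. Requirements (R1)–(R3) are inherited from $\diamond$, and (R4) follows from $u\star v\le u+v$.

The BBA with mass $1/3$ on each nonempty set has $u(\emptyset)=\ln(3/4)<0$. For this BBA, $u\star e_\emptyset=u\ne u+e_\emptyset$. □

## 5 Conclusion

For nondogmatic belief functions on a finite frame with at least three elements, the TBM conjunctive rule can be justified by least commitment without assuming that weights are combined pointwise. Associativity, neutrality of the vacuous BBA, $w$-monotonicity and moderation leave exactly the c-rules, of which it is the least committed. The first three requirements already exclude any less committed rule, although the class they define has no least committed member.

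The proof makes essential use of the ordering $\sqsubseteq_w$. We do not know what becomes of the classification when monotonicity is required for $\sqsubseteq_s$ instead.

## A Proof of Theorem 1

The proof in [11] tests an operator on pairs of BBAs without conflict. We adapt this idea by testing the rule on BBAs for which all elements but one are almost fully plausible. Associativity and monotonicity then carry the information to all other inputs.

Section A.1 constructs the test BBAs. Section A.2 shows that the output weight of a set depends only on the input weights of its subsets. Sections A.3 and A.4 compute that weight. Throughout, $n\ge3$.

### A.1 Four Lemmas on Weight Functions

**Lemma 3.** *On any finite frame and for any $x\in\mathbb R^{\mathcal P}$, the vector $x+M\sum_\omega e_{\bar\omega}$ belongs to $\mathcal W$ when $M$ is large enough.*

*Proof.* The added term multiplies $q(C)$ by $\exp(-M|C|)$. For large $M$, the expression of $m(A)$ in (1) is dominated by its positive term $C=A$. □

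**Lemma 4.** *Let $k\in B\subset\Omega$, $D=B\setminus\{k\}$, $\Theta=\Omega\setminus\{k\}$, $r\in\mathbb R$ and $\varepsilon>0$. There are $M,\Lambda\ge0$, with $M=0$ if $r\ge0$, such that*

$$g_{r,\varepsilon}=r(e_B-e_D)+\sum_{\omega\in\Theta}\Big(Me_{\bar\omega}+(\varepsilon-M)e_{\Theta\setminus\{\omega\}}\Big)+\Lambda e_\Theta$$

*belongs to $\mathcal W$. This vector satisfies $c_\omega(g_{r,\varepsilon})=\varepsilon$ for all $\omega\ne k$. If $|B|\le n-2$, it coincides with $r(e_B-e_D)$ on $2^B$.*

*Proof.* On the frame $\Theta$, consider the vectors

$$\alpha=re_D+M\sum_{\omega\in\Theta}e_{\Theta\setminus\{\omega\}},\qquad\beta=\varepsilon\sum_{\omega\in\Theta}e_{\Theta\setminus\{\omega\}}.$$

The vector $\alpha$ represents a BBA $m_\alpha$, with $M=0$ if $r\ge0$ and with $M$ given by Lemma 3 otherwise. The vector $\beta$ represents the BBA

$$m_\beta(A)=\exp(-\varepsilon|A|)\,\big(1-\exp(-\varepsilon)\big)^{|\Theta\setminus A|},$$

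all of whose masses are positive.

Write $g=g_{r,\varepsilon}$ and $p=\exp(-c_k(g))$. For $A\subset\Theta$, we have $g(A\cup\{k\})=\alpha(A)$ and $g(A)=\beta(A)-\alpha(A)$. By (2), for $C\subseteq\Theta$,

$$q(C)=q_\beta(C),\qquad q(C\cup\{k\})=p\,q_\alpha(C).$$

The masses associated with $g$ are therefore

$$m(A\cup\{k\})=p\,m_\alpha(A),\qquad m(A)=m_\beta(A)-p\,m_\alpha(A),\qquad A\subseteq\Theta.$$

They are nonnegative for large $\Lambda$, because $p\to0$ as $\Lambda\to\infty$. For $\omega\in\Theta$, we get $c_\omega(g)=-\ln q_\beta(\{\omega\})=\varepsilon$. Finally, if $|B|\le n-2$, none of the sets $\bar\omega$, $\Theta\setminus\{\omega\}$ and $\Theta$ is contained in $B$, since $k\in B$. □

**Lemma 5.** *Let $k\in\Omega$ and $\Theta=\Omega\setminus\{k\}$. Suppose that $u_j\in\mathcal W$ and $c_\omega(u_j)\to0$ for every $\omega\in\Theta$. Then $u_j(A)+u_j(A\cup\{k\})\to0$ for every $A\subset\Theta$.*

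*Proof.* For $C\subseteq\Theta$, we have $0\le1-q_j(C)\le\sum_{\omega\in C}(1-\pi_j(\omega))$, so $q_j(C)\to1$. By (2),

$$u_j(A)+u_j(A\cup\{k\})=\sum_{A\subseteq C\subseteq\Theta}(-1)^{|C\setminus A|}\ln q_j(C),$$

which tends to $0$. □

**Lemma 6.** *Let $\omega\in\Omega$, $u\in\mathcal W$ and $\varepsilon>0$. There is $u^{[\varepsilon]}\in\mathcal W$ that coincides on $2^{\bar\omega}$ with*

$$u-\big((c_\omega(u)-\varepsilon)\vee0\big)\,e_\emptyset.$$

*In particular, $c_\omega(u^{[\varepsilon]})\le\varepsilon$.*

*Proof.* If $c_\omega(u)\le\varepsilon$, take $u$ itself. Otherwise, let $m$ be the BBA of $u$. Take $m'=\theta m+(1-\theta)m_{\{\omega\}}$, with $\theta\in(0,1)$ chosen so that $\pi'(\omega)=\exp(-\varepsilon)$.

We have $q'(C)=\theta q(C)$ whenever $C\not\subseteq\{\omega\}$. By (2), only the coordinates at $\emptyset$ and $\{\omega\}$ change. On $2^{\bar\omega}$, the change is thus confined to $\emptyset$, and it equals the change in $c_\omega$. □

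### A.2 The Weight of a Set Depends Only on its Subsets

From now on, $\star$ satisfies (R1)–(R4). So does the opposite rule $(u,v)\mapsto v\star u$. Every statement proved below therefore also holds with the order of the factors reversed.

We use (R4) in the following form. For sequences in $\mathcal W$ and $0\le a<\infty$,

$$c_\omega(u_j)\to a,\quad c_\omega(v_j)\to0\quad\Longrightarrow\quad\limsup_j c_\omega(u_j\star v_j)\le a.\tag{6}$$

With constant sequences, this gives $c_\omega(u\star v)\le c_\omega(u)$ whenever $c_\omega(v)=0$.

**Lemma 7.** *Let $u\in\mathcal W$ and $\lambda\ge0$. Then $u\star\lambda\ge u$. If $\lambda$ vanishes on $2^B$, where $B\subset\Omega$, then $u\star\lambda=u$ on $2^B$.*

*Proof.* The first claim follows from (R2) and (R3).

For the second, suppose first that $\lambda=te_A$ with $A\not\subseteq B$, and pick $\omega\in A\setminus B$. Then $c_\omega(\lambda)=0$, so $c_\omega(u\star\lambda)\le c_\omega(u)$. The nonnegative vector $u\star\lambda-u$ must vanish on $2^{\bar\omega}$, which contains $2^B$.

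In general, let $\lambda_1,\dots,\lambda_\ell$ be the nonzero vectors among the $\lambda(A)e_A$. Their $\star$-product lies above each factor, hence above $\lambda$. Thus

$$u\le u\star\lambda\le u\star\lambda_1\star\cdots\star\lambda_\ell,$$

and we apply the previous case $\ell$ times. □

**Lemma 8.** *Let $u\in\mathcal W$ and $\emptyset\ne B\subset\Omega$. Then $(u\star re_B)(B)\to+\infty$ as $r\to+\infty$.*

*Proof.* Choose $k\in B$ and $\omega\notin B$. Put $u^+=u\vee0$ and $K=c_\omega(u^+)+1$. By (6), there is $\varepsilon\in(0,1]$ such that $c_\omega(u^+\star g)\le K$ for every $g\in\mathcal W$ with $c_\omega(g)=\varepsilon$.

Let $r\ge1$ and let $g=g_{r,\varepsilon}$ be given by Lemma 4, so that $M=0$ and $g(B)=r$. Put $z=u\star g$ and $z'=u^+\star g$. Then $z\le z'$ and $g\le z'$. As $B\subseteq\bar\omega$,

$$0\le c_\omega(z)\le c_\omega(z')-z'(B)+z(B)\le K-r+z(B).$$

Hence $z(B)\ge r-K$.

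The vector $g$ vanishes on the strict subsets of $B$, except at $D$, where $g(D)\le\varepsilon-r\le0$. Therefore $\lambda=(g\vee0)-re_B$ is nonnegative and vanishes on $2^B$. Since $g\le(re_B)\vee\lambda\le re_B\star\lambda$, Lemma 7 gives

$$r-K\le z(B)\le(u\star re_B\star\lambda)(B)=(u\star re_B)(B).\qquad\square$$

**Lemma 9.** *Let $B\subset\Omega$ and $u,u',v,v'\in\mathcal W$. If $u\le u'$ and $v\le v'$ on $2^B$, then $u\star v\le u'\star v'$ on $2^B$.*

*Proof.* Let $\lambda=r\sum_{A\in\mathcal P,\,A\not\subseteq B}e_A$. Every set in this sum is nonempty. By Lemma 8 and (R3), for large $r$ we have $\lambda\star u'\ge u$ and $v'\star\lambda\ge v$ outside $2^B$. The same inequalities hold on $2^B$ by Lemma 7. Hence

$$u\star v\le\lambda\star(u'\star v')\star\lambda.$$

By Lemma 7, the right-hand side equals $u'\star v'$ on $2^B$. □

In particular, the restriction of $u\star v$ to $2^B$ depends only on the restrictions of $u$ and $v$. If $|B|\le n-2$, every vector of $\mathbb R^{2^B}$ is such a restriction, by Lemma 3. The rule then induces an operation on $\mathbb R^{2^B}$ that is associative and nondecreasing, with neutral element $0$.

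### A.3 Sets with at Most $n-2$ Elements

**Lemma 10.** *For all $u,v\in\mathcal W$, $(u\star v)(\emptyset)=u(\emptyset)+v(\emptyset)$.*

*Proof.* Let $\diamond$ be the operation induced on $\mathbb R$ by the coordinate at $\emptyset$. Fix $s,t\ge0$ and distinct elements $k$ and $\omega$. Apply Lemma 4 with $B=\{k\}$, and put $g=g_{s,\varepsilon}$ and $h=g_{-t,\varepsilon}$. Since $n\ge3$, we have $|B|\le n-2$, and so

$$g(\emptyset)=-s,\quad g(\{k\})=s,\qquad h(\emptyset)=t,\quad h(\{k\})=-t.$$

All limits below are taken as $\varepsilon\to0$.

The vector $g\star te_\emptyset-g$ is nonnegative. By (6), the sum of its coordinates over $2^{\bar\omega}$ is at most $t+o(1)$. Hence

$$(-s)\diamond t=(g\star te_\emptyset)(\emptyset)\le t-s+o(1).$$

In the same way, $(se_{\{k\}}\star h)(\{k\})\le s-t+o(1)$. Since $g\le se_{\{k\}}$ on $2^{\{k\}}$, Lemma 9 gives $(g\star h)(\{k\})\le s-t+o(1)$. Moreover, (6) shows that $c_{\omega'}(g\star h)\to0$ for every $\omega'\ne k$. By Lemma 5,

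$$(-s)\diamond t=(g\star h)(\emptyset)=-(g\star h)(\{k\})+o(1)\ge t-s-o(1).$$

Thus $(-s)\diamond t=t-s$, and symmetrically $t\diamond(-s)=t-s$.

It remains to treat arguments of the same sign. As $s\diamond t\ge0$, associativity yields

$$(s\diamond t)-(s+t)=(-s-t)\diamond(s\diamond t)=(-t)\diamond t=0.$$

Reversing all signs in this computation gives $(-s)\diamond(-t)=-s-t$. □

**Lemma 11.** *If $|B|\le n-2$, then $(u\star v)(B)=u(B)+v(B)$ for all $u,v\in\mathcal W$.*

*Proof.* We use induction on $|B|$, starting from Lemma 10. Let $B\ne\emptyset$. By the induction hypothesis, the operation induced on $\mathbb R^{2^B}$ has the form

$$x\star y=x+y+E(x,y)\,e_B.$$

Here $E(x,0)=E(0,y)=0$, and $E$ is nondecreasing in $x(A)$ and $y(A)$ for each $A\ne B$. We must show that $E=0$.

*Step 1: if $y$ has a two-sided inverse $y'$, then $E(x,y)$ and $E(y,x)$ depend on $x$ only through $x(B)$.* This is an instance of the classical fact that order automorphisms of $\mathbb R^d$ act coordinate by coordinate. We give a direct proof.

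Let $x\le x'$ with $x(B)=x'(B)$. Let $z$ agree with $x\star y$ at $B$, and with $x'\star y$ elsewhere. Then $x\star y\le z\le x'\star y$, so $x\le z\star y'\le x'$. Hence $z\star y'$ agrees with $x'$ at $B$. At the other coordinates, it equals $x'+y+y'=x'$. So $z\star y'=x'$, and $z=x'\star y$. This means that $E(x,y)=E(x',y)$.

For arbitrary $x$ and $x'$ with the same value at $B$, compare both with $x\vee x'$. The claim about $E(y,x)$ is symmetric.

*Step 2: reduction to $x(B)=y(B)=0$.* Pick $k\in B$ and put $d=e_B-e_{B\setminus\{k\}}$. For real $r$ and $r'$, the vectors $g_{r,\varepsilon}$ and $g_{r',\varepsilon}$ of Lemma 4 restrict to $rd$ and $r'd$. The coordinates of $g_{r,\varepsilon}\star g_{r',\varepsilon}$ at $B$ and $B\setminus\{k\}$ therefore sum to $E(rd,r'd)$, for every $\varepsilon$. By (6) and Lemma 5, this sum tends to $0$ with $\varepsilon$. Hence $E(rd,r'd)=0$.

In particular, $rd$ is invertible. Step 1 gives $E(x,rd)=E(x(B)d,rd)=0$, and likewise $E(rd,x)=0$. By associativity,

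$$(x+rd)\star(y+r'd)=rd\star(x\star y)\star r'd=x\star y+(r+r')d.$$

So $E(x+rd,y+r'd)=E(x,y)$. It thus suffices to consider $x$ and $y$ in the subspace $N=\{x:x(B)=0\}$. The function $E$ is nondecreasing on $N\times N$.

*Step 3: conclusion.* Let $y\in N$ with $y\ge0$. Then

$$0=E(-y,0)\le E(-y,y)\le E(0,y)=0,$$

and similarly $E(y,-y)=0$. Thus $y$ and $-y$ are inverse to each other. By Step 1, $E(x,\pm y)=E(0,\pm y)=0$ for all $x\in N$.

For arbitrary $x,y\in N$, let $|y|$ be the coordinatewise absolute value of $y$. Then

$$0=E(x,-|y|)\le E(x,y)\le E(x,|y|)=0.\qquad\square$$

### A.4 Complements of Singletons

Fix $\omega$, and write $B=\bar\omega$ and $c=c_\omega$. By Lemma 11, on $2^B$ we have

$$u\star v=u+v+E(u,v)\,e_B,\qquad E(u,v)=c(u\star v)-c(u)-c(v).$$

By Lemma 9,

$$u\le u',\ v\le v'\ \text{ on }2^B,\ \text{ with equality at }B\quad\Longrightarrow\quad E(u,v)\le E(u',v').\tag{7}$$

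**Lemma 12.** *We have $E\ge0$. Moreover, $c(u)<c(u')$ implies $c(u\star v)\le c(u'\star v)$ for all $v\in\mathcal W$.*

*Proof.* By Lemma 6, (7) and the nonnegativity of $c$,

$$E(u,v)\ge E(u^{[\varepsilon]},v^{[\varepsilon]})\ge-2\varepsilon$$

for every $\varepsilon>0$. Hence $E\ge0$.

Now let $\delta=c(u')-c(u)>0$ and $\tilde u=u+\delta e_B$. Put $g=(u')^{[\varepsilon]}$ and $g'=\tilde u^{[\varepsilon]}$. Since $c(\tilde u)=c(u')$, we have $g+\tilde u=g'+u'$ on $2^B$. By (6), $E(g,u)\le\delta$ when $\varepsilon$ is small. For such $\varepsilon$, on $2^B$,

$$g\star u\le g+\tilde u=g'+u'\le g'\star u'.$$

Using successively $E\ge0$, Lemma 9 and (6), we obtain

$$c(u\star v)\le c(g\star u\star v)\le c(g'\star u'\star v)\le c(u'\star v)+o(1)$$

as $\varepsilon\to0$. □

The last ingredient is the following case of Aczél's theorem on the associativity equation [1, 3]. *If an operation $\circ$ on $[0,+\infty)$ is continuous, associative and strictly increasing in each argument, and has neutral element $0$, then there is an increasing bijection $\psi$ of $[0,+\infty)$ such that $\psi(s\circ t)=\psi(s)+\psi(t)$.*

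*Proof of Theorem 1.* By Lemma 7, $se_B\star te_B$ is a multiple of $e_B$ for all $s,t\ge0$. Write it as $(s\circ t)e_B$. The operation $\circ$ is associative and nondecreasing, and has neutral element $0$. By Lemma 12, $s\circ t\ge s+t$.

*The operation $\circ$ is continuous.* Fix $t$, and suppose that the range of $s\mapsto s\circ t$ omits an interval $(a,b)$ with $t\le a<b$. Given $\varepsilon>0$, define $t_0=t$ and $t_{j+1}=\varepsilon\circ t_j$. By associativity, this sequence stays in the range, and it tends to infinity. For some $j$ we thus have $t_j\le a$ and $t_{j+1}\ge b$, whence $\varepsilon\circ a\ge b$. As $\varepsilon$ is arbitrary, this contradicts (6).

The nondecreasing function $s\mapsto s\circ t$ therefore has no jumps, and the same holds in the other argument. A nondecreasing function of two variables that is continuous in each is continuous.

*We have $c(u\star v)=c(u)\circ c(v)$.* For $s>c(u)$ and $t>c(v)$, Lemma 12 and its symmetric form give

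$$c(u\star v)\le c(se_B\star v)\le s\circ t.$$

By continuity, $c(u\star v)\le c(u)\circ c(v)$. If $c(u)$ and $c(v)$ are positive, the reverse inequality follows in the same way from $s<c(u)$ and $t<c(v)$. If one of them is zero, it follows from $E\ge0$.

*The rule has the form (4).* Put $\gamma(s,t)=s\circ t-s-t$, so that $E(u,v)=\gamma(c(u),c(v))$. Since $\gamma(s,t)=E(se_\emptyset,te_\emptyset)$, property (7) shows that $\gamma$ is nondecreasing. Hence $\circ$ is strictly increasing in each argument. Aczél's theorem yields an increasing bijection $\psi_\omega$ with $\gamma=\gamma_{\psi_\omega}$, and $\psi_\omega$ is concave by Lemma 2.

This establishes (4) at the coordinate $\bar\omega$, for every $\omega$. Lemma 11 establishes it at all other coordinates. □

## References

[1] Aczél, J.: Lectures on Functional Equations and Their Applications. Academic Press, New York (1966)

[2] Cattaneo, M. E. G. V.: Combining belief functions issued from dependent sources. In: Proceedings of ISIPTA'03, pp 133–147 (2003)

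[3] Craigen, R., Páles, Z.: The associativity equation revisited. Aequationes Mathematicae 37, 306–312 (1989)

[4] Denœux, T.: Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence. Artificial Intelligence 172, 234–264 (2008)

[5] Destercke, S., Dubois, D.: Idempotent conjunctive combination of belief functions: extending the minimum rule of possibility theory. Information Sciences 181, 3925–3945 (2011)

[6] Dubois, D., Prade, H.: A set-theoretic view of belief functions: logical operations and approximations by fuzzy sets. Int. J. General Systems 12, 193–226 (1986)

[7] Dubois, D., Prade, H.: On the unicity of Dempster rule of combination. Int. J. Intelligent Systems 1, 133–142 (1986)

[8] Klawonn, F., Smets, Ph.: The dynamic of belief in the transferable belief model and specialization-generalization matrices. In: Proceedings of UAI'92, pp 130–137 (1992)

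[9] Klement, E. P., Mesiar, R., Pap, E.: Triangular Norms. Kluwer, Dordrecht (2000)

[10] Pichon, F., Denœux, T.: A new singular property of the unnormalized Dempster's rule among uninorm-based combination rules. In: Proceedings of IPMU'08, pp 314–321 (2008)

[11] Pichon, F., Denœux, T.: The unnormalized Dempster's rule of combination: a new justification from the least commitment principle and some extensions. J. Automated Reasoning 45, 61–87 (2010)

[12] Shafer, G.: A Mathematical Theory of Evidence. Princeton University Press (1976)

[13] Smets, Ph.: The combination of evidence in the transferable belief model. IEEE Trans. Pattern Analysis and Machine Intelligence 12, 447–458 (1990)

[14] Smets, Ph.: The canonical decomposition of a weighted belief. In: Proceedings of IJCAI'95, pp 1896–1901 (1995)

[15] Smets, Ph., Kennes, R.: The transferable belief model. Artificial Intelligence 66, 191–234 (1994)

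[16] Wilson, N.: The assumptions behind Dempster's rule. In: Proceedings of UAI'93, pp 527–534 (1993)

[17] Zhou, Q., Cui, Y., Li, Z., Pedrycz, W., Deng, Y.: Evidential information fusion on possibilistic structure. arXiv:2605.17038 (2026)
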